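# The Limits of Rewriting Consistent Answers on Partially Ordered Annotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolaitis, Pardal, Virtema, and Wijsen proved that, over a positive semiring with a total natural order, the consistent answers of a self-join free conjunctive query under primary keys are rewritable exactly when its attack graph is acyclic. We determine how far the assumption of a total order can be relaxed. The problem studied is whether a fixed semiring element bounds the value of a fixed closed query from below in every repair, when the annotations come from a fixed finite set. Our main result is a dichotomy for all commutative semirings. If the semiring satisfies one implication, called uncrossing, then these problems are first-order definable for every self-join free query with an acyclic attack graph. Otherwise, one of them is coNP-complete already for the two-atom path query. Uncrossing fails for provenance polynomials and for a four-element semiring. We then classify the self-join free queries. For a class that we call nested, the problems are in polynomial time over every commutative semiring, and first-order definable if the attack graph is acyclic. Every other query is coNP-complete over the provenance polynomials with three tokens. A further dichotomy covers annotations that are arbitrary polynomials.

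## 1 Introduction and summary of results

A database that violates its primary keys has several *repairs*, each of which keeps one fact per key value. Consistent query answering asks what holds in all of them [2]. For self-join free conjunctive queries, Koutris and Wijsen [10] showed that this problem is first-order definable, in polynomial time but not first-order definable, or coNP-complete. The *attack graph* of the query determines which case applies.

Kolaitis, Pardal, Virtema, and Wijsen [9] moved the question to databases annotated in a semiring [7]. They define the consistent answer as the least value that the query takes on a repair. They show that it has a rewriting in a semiring variant of first-order logic if and only if the attack graph is acyclic. Amezian El Khalfioui and Wijsen [1] obtained a related result for monotone and associative numerical aggregates.

Both results need totally ordered values. This excludes the provenance semirings, for which the framework of [7] was designed. Yet the definition makes sense for them once the minimum is replaced by the greatest lower bound, as in the certain annotations of Feng, Huber, Glavic, and Kennedy [5]. The consistent answer is then the provenance shared by all repairs. Does the rewriting theorem survive?

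Consider the running example of [9],
$$q_{\rm path}=\exists x\exists y\exists z\,(R(x;y)\wedge S(y;z)),$$
where the key precedes the semicolon. Annotate each fact with one of two sources $t_1,t_2$. The monomial $t_1t_2$ occurs in the consistent answer precisely when every repair has a path that uses both sources. This turns out to be coNP-complete. The reason is that the better choice in a block of $S$ depends on which $R$-fact points to it.

We show that this is the only obstruction. Let $\mathrm{CERT}_K(q,\Gamma,k)$ be the following problem: given a database annotated from the finite set $\Gamma\subseteq K\setminus\{0\}$, does $k\le q(r)$ hold in every repair $r$? Here $\le$ is the natural preorder of $K$. Say that $K$ has the *uncrossing property* if, for all $a,b,c,d,k,m\in K$,
$$k\le m+ad\ \text{ and }\ k\le m+bc\quad\Longrightarrow\quad k\le m+N(ac+bd)\ \text{ for some }N\in\mathbb N. \tag{U}$$

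All queries below are closed and self-join free, with one key per relation. We prove three results.

- **Semirings (Theorem 4.1).** If $K$ satisfies (U), then $\mathrm{CERT}_K(q,\Gamma,k)$ is first-order definable whenever the attack graph of $q$ is acyclic. Otherwise it is coNP-complete for $q_{\rm path}$ and some $\Gamma,k$. When addition is idempotent, (U) holds exactly for the subsemirings of products of totally ordered idempotent semirings (Corollary 4.5).
- **Queries (Theorem 5.2).** If $q$ is *nested*, a syntactic condition, then all these problems are in polynomial time for every $K$. They are first-order definable if the attack graph is also acyclic. If $q$ is not nested, one of them is coNP-complete over each of four standard provenance semirings with three tokens.
- **Polynomial annotations (Theorem 6.1).** When facts carry arbitrary polynomials, the consistent answer is computable in polynomial time for *linearly nested* queries and is coNP-hard for all others.

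The following queries separate the classifications.

| Query body | Total orders [9] | Fixed $\Gamma,k$, worst semiring | Arbitrary polynomials |
|---|---|---|---|
| $R(x;y)\wedge S(x,u;z)$ | rewritable | first-order | P |
| $R(x;y)\wedge S(u;z)$ | rewritable | first-order | coNP-hard |
| $R(x;y)\wedge S(y;z)$ | rewritable | coNP-complete | coNP-hard |
| $R(x;y)\wedge S(y;x)$ | not rewritable | P | P |

Our first-order upper bounds concern the threshold problems. Over a finite semiring with meets, these determine the whole consistent answer. We do not claim a rewriting in the particular logic of [9].

## 2 Preliminaries

**Semirings.** All semirings are commutative, with $0\ne1$. We write $a\le b$ if $a+c=b$ for some $c$. This preorder has least element $0$, and both operations are monotone for it. We call $K$ *totally ordered* if $\le$ is a total order, and *idempotent* if $a+a=a$ for all $a$.

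The *provenance semirings* over a set $X$ of tokens are the following [6]: the polynomials $\mathbb N[X]$; $\mathbb B[X]$, where coefficients are capped at $1$; $\mathrm{Trio}(X)$, where exponents are capped at $1$; and $\mathrm{Why}(X)$, where both are. In all four, the order and the meets are coefficientwise.

**Databases and queries.** A $K$-database $D$ is a finite set of facts $A$, each with an annotation $w(A)\in K\setminus\{0\}$. A *block* is a maximal set of facts with the same relation name and key value. A set of facts is *consistent* if it has at most one fact per block. A *repair* has exactly one fact per block, with its original annotation.

A *query* $q$ is a closed self-join free conjunctive query, viewed as a set of $n$ atoms. Constants are allowed. For an atom $F$, $\mathrm{var}(F)$ is its set of variables and $\mathrm{key}(F)$ the set of those in key positions. An *embedding* in $r$ is an assignment $\theta$ on $\mathrm{var}(q)$ with $\theta(q)\subseteq r$. We identify it with its $n$ facts. Its *weight* is the product of their annotations, and $q(r)$ is the sum of the weights of all embeddings in $r$.

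**Closures and attacks.** For $q'\subseteq q$, let $\mathrm{cl}_{q'}(Y)$ be the closure of $Y$ under the dependencies $\mathrm{key}(H)\to\mathrm{var}(H)$, $H\in q'$. A set $Y$ is *closed* if $\mathrm{cl}_q(Y)=Y$. Put
$$F^*=\mathrm{cl}_q(\mathrm{key}(F)),\qquad F^+=\mathrm{cl}_{q\setminus\{F\}}(\mathrm{key}(F)).$$

A *path* is a nonempty sequence of variables in which consecutive ones share an atom. Let $\mathrm{att}(F)$ be the set of variables joined to $\mathrm{var}(F)$ by a path that avoids $F^+$. The atom $F$ *attacks* $G\neq F$ if $\mathrm{var}(G)$ meets $\mathrm{att}(F)$. These attacks are the edges of the *attack graph*. An attack is *strong* if $G^*\not\subseteq F^*$, and a cycle is strong if it contains a strong attack. We call $F$ *active* if $\mathrm{var}(F)\not\subseteq F^+$. Only active atoms attack.

**Theorem 2.1** (Koutris and Wijsen [10])**.** *Let $\mathrm{CERTAINTY}(q)$ ask whether $q$ is true in every repair of an unannotated database. It is first-order definable if and only if the attack graph of $q$ is acyclic. It is in polynomial time if the attack graph has no strong cycle, and coNP-complete otherwise.*

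We will use some elementary facts about closures.

**Lemma 2.2.**

(a) *If embeddings $\theta,\theta'$ agree on $Y$ and $\theta(q')\cup\theta'(q')$ is consistent, then they agree on $\mathrm{cl}_{q'}(Y)$.*

(b) *If $\mathrm{var}(H)$ meets $\mathrm{att}(F)$, then $\mathrm{var}(H)\subseteq\mathrm{att}(F)\cup F^+$. If also $H\ne F$, then $\mathrm{key}(H)$ meets $\mathrm{att}(F)$.*

(c) *If $Y$ is closed, every variable of $F^*\setminus Y$ is joined to $\mathrm{key}(F)$ by a path avoiding $Y$.*

(d) *If $\mathrm{key}(G)\subseteq F^*$, then $F^*\setminus\mathrm{att}(G)\subseteq\mathrm{cl}_{q\setminus\{G\}}(\mathrm{key}(F))$. In particular, $F^*\setminus\mathrm{att}(F)\subseteq F^+$.*

(e) *If $G^*\not\subseteq F^*$ and $G$ does not attack $F$, then $F^*\cap G^*\subseteq G^+$.*

*Proof.* Part (a) is an induction on the derivation of the closure. The first statement of (b) follows from the definition. For the second, if $\mathrm{key}(H)$ missed $\mathrm{att}(F)$, it would lie in $F^+$, and then so would $\mathrm{var}(H)$.

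For the rest, take any set $Y$ and any $v\in F^*\setminus Y$. Follow the derivation of $v$ from $\mathrm{key}(F)$ backwards. From each variable, move to a key variable outside $Y$ of the atom that introduced it. This gives a path avoiding $Y$. It ends either in $\mathrm{key}(F)$, or in an atom $H$ with $\mathrm{key}(H)\subseteq Y\cap F^*$ and $\mathrm{var}(H)\not\subseteq Y$.

In (c), the second ending is impossible.

For (d), take $Y=\mathrm{cl}_{q\setminus\{G\}}(\mathrm{key}(F))$. A derivation cannot use $G$ before it reaches $\mathrm{key}(G)$, so $Y$ contains $\mathrm{key}(G)$ and hence $G^+$. The path must end in $G$, so $v\in\mathrm{att}(G)$.

For (e), suppose $v\in (F^*\cap G^*)\setminus G^+$. Then $v\in\mathrm{att}(G)$ by (d). Take $Y=G^+$. The second ending would require $H=G$, but $\mathrm{key}(G)\not\subseteq F^*$. So the path ends in $\mathrm{key}(F)$, and $G$ attacks $F$, a contradiction. ∎

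## 3 Consistent answers over partially ordered semirings

If $\le$ is a partial order with binary meets, the *consistent answer* is
$$\mathrm{mCA}_K(q,D)=\bigwedge_{r\text{ repair of }D}q(r).$$
For total orders this is the definition in [9]. The problem $\mathrm{CERT}_K(q,\Gamma,k)$ asks whether $k\le\mathrm{mCA}_K(q,D)$, and it remains meaningful when meets do not exist. Its input is a structure with one relation $R_\gamma$ for each relation name $R$ and each $\gamma\in\Gamma$.

Although $K$ may be infinite, the condition $k\le q(r)$ has a finite description. The *profile* $\pi_r:K\to\mathbb N$ counts the embeddings in $r$ of each weight. It is supported on the finite set $P$ of products of $n$ elements of $\Gamma$. For a finitely supported $g:K\to\mathbb N$, write $\Sigma g=\sum_p g(p)\,p$. Call $f:K\to\mathbb N\cup\{\infty\}$ *low* if no such $g\le f$ satisfies $k\le\Sigma g$.

**Lemma 3.1.** *For fixed $q,\Gamma,k$, there are finitely many maximal low functions $f_1,\dots,f_s$ such that $k\not\le q(r)$ if and only if $\pi_r\le f_j$ for some $j$. In particular, $\mathrm{CERT}_K(q,\Gamma,k)$ is in coNP.*

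*Proof.* We have $k\not\le q(r)$ exactly when $\pi_r$ is low. The low vectors of $\mathbb N^P$ form a downward closed set. By Dickson's lemma [4], they are the vectors below one of finitely many elements of $(\mathbb N\cup\{\infty\})^P$, each of which is low. The supremum of a chain of low functions is low, so Zorn's lemma extends each of these elements to a maximal low function on $K$. ∎

## 4 Semirings and first-order definability

**Theorem 4.1.** *Let $K$ be a commutative semiring.*

1. *If $K$ satisfies (U), then $\mathrm{CERT}_K(q,\Gamma,k)$ is first-order definable for every query $q$ with an acyclic attack graph and all $\Gamma,k$.*
2. *Otherwise, $\mathrm{CERT}_K(q_{\rm path},\Gamma,k)$ is coNP-complete for some $k$ and some $\Gamma$ with at most six elements.*

Acyclicity is necessary in part 1 whenever $1\not\le0$, because $\mathrm{CERT}_K(q,\{1\},1)$ is then $\mathrm{CERTAINTY}(q)$. We begin with the lower bound, which is the easier half.

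### 4.1 Hardness of the path query

Throughout the paper, clauses are nonempty and mention each proposition at most once.

**Proposition 4.2.** *Part 2 of Theorem 4.1 holds.*

*Proof.* Let $a,b,c,d,k,m$ violate (U). Then $k\not\le m$, so $a,b,c,d$ are nonzero. Given a CNF formula, create the following facts:

- $R(C,p)$ for each proposition $p$ in each clause $C$, annotated $a$ if $p$ occurs positively and $b$ otherwise;
- $S(p,\mathsf{true})$ annotated $c$ and $S(p,\mathsf{false})$ annotated $d$, for each $p$;
- if $m\ne0$, the facts $R(*,*)$ and $S(*,*)$, annotated $m$ and $1$, where $*$ is fresh.

A repair chooses a truth assignment and one literal per clause. Its value is $m$ plus one term per clause. That term is $ac$ or $bd$ if the chosen literal is true, and $ad$ or $bc$ if it is false.

If the formula is satisfiable, some repair has value at most $m+N(ac+bd)$ for some $N$, and this is not above $k$. If it is unsatisfiable, every repair has value at least $m+ad$ or at least $m+bc$, hence at least $k$. Membership in coNP is Lemma 3.1. ∎

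**Example 4.3.** Every provenance semiring with two tokens violates (U): take $a=c=t_1$, $b=d=t_2$, $k=t_1t_2$, and $m=0$.

A smaller example consists of the subsets of $\mathbb Z_2$, with union as addition and sumset as multiplication. It is positive, and its order is a distributive lattice. It violates (U) with $a=c=\{0\}$, $b=d=k=\{1\}$, and $m=\emptyset$.

In the other direction, (U) holds with $N=1$ whenever $\le$ is total, since $a\le b$ gives $ad\le bd$ and $b\le a$ gives $bc\le ac$. It therefore holds in products of such semirings. A finite semiring has a least and a greatest element, so $\le$ is total when there are at most three elements. Thus the four-element example is as small as possible.

### 4.2 A repair that is optimal at every position

The upper bound needs a version of the optimal repairs of [1, 9] that works for any totally ordered commutative monoid and for all partial embeddings at once. We give a direct proof.

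Let $F_1,\dots,F_n$ be a topological order of the attack graph. Let $\preceq$ be a total preorder on $K$ such that $a\preceq b$ implies $ac\preceq bc$. Add an element $\bot$ that lies strictly below $K$ and is absorbing for multiplication. In this subsection, $\preceq$-equivalent values are identified.

A *position* is a sequence $p=A_1\cdots A_i$, where $A_j$ is an $F_j$-fact of $D$. For $i=n$, let $v(p)$ be the weight of $p$ if $p$ is an embedding, and $\bot$ otherwise. For $i<n$, let
$$v(p)=\max_{B}\min_{A\in B}v(pA),$$
where $B$ ranges over the $F_{i+1}$-blocks and $\max\emptyset=\bot$. By repeatedly taking a maximizing block, we obtain:

> (∗) If a repair $r$ contains $p$ and $v(p)\ne\bot$, then $p$ extends to an embedding in $r$ whose weight is $\succeq v(p)$.

**Lemma 4.4.** *There is a repair $r$ such that, for every position $pA$ contained in $r$, the fact $A$ minimizes $v(pA)$ within its block.*

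*Proof.* We build $r$ one relation at a time. Suppose its part $r_{<i}$ on $F_1,\dots,F_{i-1}$ is fixed. Put $F=F_i$, and let $B$ be an $F$-block. Let $\Pi$ be the set of positions of length $i-1$ in $r_{<i}$. We need one $A\in B$ that minimizes $v(pA)$ for all $p\in\Pi$. Define
$$U=\bigcup\{\mathrm{att}(F_j): j\ge i,\ \mathrm{key}(F_j)\subseteq F^*\},\qquad J=F^*\setminus U .$$

Let $q_1$ consist of $F$ and the atoms with a variable in $U$, and let $q_2=q\setminus q_1$. All atoms of $q_1$ have index at least $i$. By Lemma 2.2(b), their variables lie in $U\cup F^*$. Hence $q_1$ and $q_2$ share only variables of $J$. Moreover,
$$J\subseteq\mathrm{cl}_{q\setminus\{F_j\}}(\mathrm{key}(F))\quad\text{for all }j\ge i. \tag{1}$$
This is Lemma 2.2(d) if $\mathrm{key}(F_j)\subseteq F^*$. Otherwise the closure in (1) equals $F^*$.

For $p\in\Pi$ and $A\in B$, call $pA$ *live* if $v(pA)\neq\bot$.

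*Claim. All embeddings that extend live positions agree on $J$.*

Take two repairs that contain $r_{<i}$ and differ in at most one block. In each, take an embedding that uses $B$. These two embeddings agree on $\mathrm{key}(F)$, so they agree on $J$ by (1) and Lemma 2.2(a).

Now let $\theta,\theta'$ extend live positions $pA,p'A'$. Choose repairs $s\supseteq r_{<i}\cup\theta(q)$ and $s'\supseteq r_{<i}\cup\theta'(q)$. Turn $s$ into $s'$ one block at a time. Every intermediate repair contains $pA$ or $p'A'$, so by (∗) it has an embedding that uses $B$. Consecutive embeddings agree on $J$, which proves the claim.

If no position is live, any $A$ will do. Otherwise let $\iota$ be the common assignment on $J$. Define $v^\iota$ like $v$, except that embeddings that disagree with $\iota$ get the value $\bot$. Then $v^\iota(pA)=v(pA)$ for all $p\in\Pi$ and $A\in B$. For live positions this follows from the claim, and for the others from $v^\iota\preceq v$.

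On complete positions, $v^\iota$ is a product $g\cdot h$. The factor $g$ is the weight of the $q_1$-facts if they form an embedding of $q_1$ compatible with $\iota$, and is $\bot$ otherwise. The factor $h$ is defined likewise for $q_2$.

Multiplication by a fixed element commutes with finite minima and maxima. By backward induction, $v^\iota$ factors at every position into a function of its $q_1$-facts and a function of its $q_2$-facts. The only $q_1$-fact of $pA$ is $A$. Thus $v(pA)=g(A)\,h(p)$, and any $A$ that minimizes $g(A)$ works for all $p$. ∎

### 4.3 Uncrossing implies definability

*Proof of Theorem 4.1.* Part 2 is Proposition 4.2. For part 1, by Lemma 3.1 it suffices to fix a maximal low function $f$ and express that some repair $r$ has $\pi_r\le f$. Let $I=\{e\in K:f(e)=\infty\}$, and call the elements of $K\setminus I$ *heavy*. The value $\bot$ is not heavy.

We first show that
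$$ac\in I\ \text{ and }\ bd\in I\quad\Longrightarrow\quad ad\in I\ \text{ or }\ bc\in I. \tag{2}$$
Suppose $ad$ and $bc$ are both heavy. By maximality, raising $f$ by one at either element destroys lowness. So there are finitely supported $g_1,g_2\le f$, with values in $\mathbb N$, such that $k\le\Sigma g_1+ad$ and $k\le\Sigma g_2+bc$. Apply (U) with $m=\Sigma\max(g_1,g_2)$. We get $k\le m+N(ac+bd)$ for some $N$. Since $f$ is infinite at $ac$ and $bd$, this contradicts the lowness of $f$.

Define $a\preceq b$ to mean that $bc\in I$ implies $ac\in I$ for all $c$. This preorder is compatible with multiplication, and (2) says that it is total. Every element $\succeq$ a heavy element is heavy. We use this preorder in Section 4.2.

Let $T=\sum_{e\in P\setminus I}f(e)$, which is finite. For a consistent $\Phi\subseteq D$, obtain $D_\Phi$ from $D$ by deleting the other facts from the blocks that meet $\Phi$. Let $v_\Phi$ be the function $v$ of $D_\Phi$. We claim that some repair has $\pi_r\le f$ if and only if there is a consistent $\Phi\subseteq D$ with at most $nT$ facts such that:

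(i) $\pi_\Phi\le f$;

(ii) there is no position $p$ in $\Phi$, possibly empty, together with a block $B$ of the next atom, such that $B\cap\Phi=\emptyset$ and $v_\Phi(pA)$ is heavy for all $A\in B$.

Suppose $\pi_r\le f$. Then $r$ has at most $T$ heavy embeddings. Let $\Phi$ be the set of their facts. Condition (i) holds, and $r$ is a repair of $D_\Phi$. If (ii) failed, (∗) would give a heavy embedding in $r$ that uses a fact of $B$. That fact is not in $\Phi$, a contradiction.

Conversely, given $\Phi$, let $r$ be the repair of $D_\Phi$ provided by Lemma 4.4. It is a repair of $D$ and contains $\Phi$. Let $A_1\cdots A_n$ be a heavy embedding in $r$, and let $B_i$ be the block of $A_i$ in $D_\Phi$. For every $i$,
$$v_\Phi(A_1\cdots A_{i-1})\ \succeq\ \min_{A\in B_i}v_\Phi(A_1\cdots A_{i-1}A)\ =\ v_\Phi(A_1\cdots A_i).$$
So all these minima are heavy. If some $A_i$ were outside $\Phi$, the first such index would violate (ii). Hence every heavy embedding of $r$ lies in $\Phi$, and (i) gives $\pi_r\le f$.

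The condition is first-order. The set $\Phi$ has bounded size. The statement "$v_\Phi(p)$ is heavy" unfolds into at most $n$ alternations of "there is a block" and "for every fact in it", followed by a test on finitely many annotations. ∎

For idempotent semirings, a standard separation argument shows that products are the only source of further positive cases.

**Corollary 4.5.** *An idempotent semiring satisfies (U) if and only if it embeds in a product of totally ordered idempotent semirings.*

*Proof.* In an idempotent semiring, $a\le b$ means $a+b=b$, so embeddings reflect the order. The "if" direction thus follows from Example 4.3.

Conversely, assume (U) and let $k\not\le\ell$. The function that is $\infty$ at $\ell$ and $0$ elsewhere is low. Extend it to a maximal low function, and define $I$ and $\preceq$ as above. Then $\ell\in I$ and $k\notin I$.

By idempotence and maximality, $I$ contains every element that lies below a finite sum of its members. Thus $(a+b)c\in I$ exactly when $ac\in I$ and $bc\in I$. This says that $a+b$ is a $\preceq$-maximum of $a$ and $b$. Hence $\preceq$-equivalence is a congruence, and its quotient is a totally ordered idempotent semiring that separates $k$ from $\ell$. The product of these quotients gives the embedding. ∎

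## 5 Queries that are tractable over every semiring

We now ask which queries remain tractable when nothing is assumed about the semiring.

**Definition 5.1.** A query is *nested* if all distinct active atoms $F,G$ satisfy:

- **(N1)** if $F$ attacks $G$, then $F^*\subseteq G^*$;
- **(N2)** if $F^*$ and $G^*$ are incomparable, then every path from $\mathrm{var}(F)$ to $\mathrm{var}(G)$ meets $F^*\cap G^*$.

The path query violates (N1). The query $R(x;y)\wedge E(x,u)\wedge S(u;z)$, where both positions of $E$ are key positions, violates (N2) although it has no attacks at all. Condition (N2) is related to hierarchical queries [3] and to the non-hierarchical paths of [11].

**Theorem 5.2.** *Let $q$ be a query.*

1. *If $q$ is nested and its attack graph is acyclic, then $\mathrm{CERT}_K(q,\Gamma,k)$ is first-order definable for all $K,\Gamma,k$.*
2. *If $q$ is nested and its attack graph is cyclic, then $\mathrm{CERT}_K(q,\Gamma,k)$ is in polynomial time for all $K,\Gamma,k$, but is not first-order definable for the Boolean semiring with $k=1$.*
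3. *If $q$ is not nested and $K$ is a provenance semiring with at least three tokens, then $\mathrm{CERT}_K(q,\{1,t_1,t_2,t_3\},k)$ is coNP-complete for some monomial $k$.*

*Moreover, if $q$ is nested and $K$ is a provenance semiring over any set of tokens, then $\mathrm{mCA}_K(q,D)$ is computable in polynomial time when every annotation is a token or $1$.*

### 5.1 Hardness of queries that are not nested

The reductions build databases from coordinates, a technique used in [10, 12]. Take a finite set $\Omega$ of tuples and, for each coordinate $j$, a set $V_j$ of variables. For $\omega\in\Omega$, let $\theta_\omega(v)$ list the coordinates $\omega_j$ for which $v\in V_j$. Let $D=\bigcup_\omega\theta_\omega(q)$. This construction has three properties.

- An $H$-fact records exactly the coordinates $j$ for which $V_j$ meets $\mathrm{var}(H)$. Its block records those for which $V_j$ meets $\mathrm{key}(H)$.
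- The $H$-relation is consistent if each $V_j$ is either the complement of a closed set, or $\mathrm{att}(F)$ for some $F\ne H$. For the latter sets this uses Lemma 2.2(b).
- In every embedding, coordinate $j$ is constant along any path inside $V_j$.

**Proposition 5.3.** *Part 3 of Theorem 5.2 holds.*

*Proof.* **Case 1: (N1) fails.** Let $F$ attack $G$, with both active and $F^*\not\subseteq G^*$. If $G$ also attacks $F$, there is a strong cycle. Theorem 2.1 then applies, with all annotations and $k$ equal to $1$. So assume that $G$ does not attack $F$.

Given a CNF formula, let $\Omega$ consist of the triples $(C,p,\beta)$, where $p$ occurs in the clause $C$ and $\beta$ is a truth value. Place the three coordinates on
$$V_1=\mathrm{var}(q)\setminus G^*,\qquad V_2=\mathrm{att}(F),\qquad V_3=\mathrm{att}(G).$$
The $F$-facts are then the pairs $(C,p)$, with one block per clause. The $G$-facts are the pairs $(p,\beta)$, with one block per proposition, since $\mathrm{key}(G)$ meets $V_2$ by Lemma 2.2(b). All other relations are consistent.

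A path inside $V_2$ joins $F$ to $G$, so the $F$-fact and the $G$-fact of an embedding have the same $p$. Conversely, a repair containing $(C,p)$ and $(p,\beta)$ contains the embedding $\theta_{(C,p,\beta)}$.

Annotate $(C,p)$ with $t_1$ if $p$ is positive in $C$, and with $t_2$ otherwise. Annotate $(p,\mathsf{true})$ with $t_1$, $(p,\mathsf{false})$ with $t_2$, and all other facts with $1$. A repair has an embedding of weight $t_1t_2$ exactly when one of its chosen literals is false. So $k=t_1t_2$ is a lower bound in all repairs if and only if the formula is unsatisfiable.

**Case 2: (N1) holds, and (N2) fails for $F,G$.** Neither atom attacks the other, by (N1). Put $X=\{t_1,t_2,t_3\}$.

We use an auxiliary problem. Its input is a bipartite graph without isolated vertices, with a nonempty list $L(u)\subseteq X$ at each vertex and a label from $X$ on each edge. It asks for a choice from the lists such that no edge is *rainbow*. An edge is rainbow if its label and the choices at its two ends are pairwise distinct.

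This problem is NP-hard. Given a 3-CNF formula, make three copies $p_t$, $t\in X$, of each proposition $p$. Use the $t_j$-copy in the $j$-th literal of each clause, and add binary clauses that force the copies to be equal. Then define the graph as follows.

- Each $p_t$ is a right vertex with list $X\setminus\{t\}$. The two elements of this list stand for the truth values.
- Each clause is a left vertex. Its list is the set of subscripts occurring in it, which are distinct.
- Each literal on $p_t$ gives an edge from its clause to $p_t$. The label is the element of $L(p_t)$ that makes the literal true.

Such an edge is rainbow exactly when the clause chooses $t$ and the literal is false. Hence the instance is solvable if and only if the formula is satisfiable.

Now let $\Omega$ consist of the tuples $(u,u',\lambda,\lambda')$, where $uu'$ is an edge with left end $u$, $\lambda\in L(u)$, and $\lambda'\in L(u')$. Place the coordinates on
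$$V_1=\mathrm{var}(q)\setminus G^*,\quad V_2=\mathrm{var}(q)\setminus F^*,\quad V_3=\mathrm{att}(F),\quad V_4=\mathrm{att}(G).$$
The $F$-facts are the pairs $(u,\lambda)$, with one block per left vertex. The $G$-facts are the pairs $(u',\lambda')$, with one block per right vertex. All other relations are consistent.

The path that violates (N2) has a subpath $v_0,\dots,v_\ell$ with $v_0\in F^*\setminus G^*$, $v_\ell\in G^*\setminus F^*$, and interior outside $F^*\cup G^*$. Let $H$ be an atom containing $v_0$ and $v_1$. Then $H\notin\{F,G\}$. Since $v_0\in V_1$ and $v_1\in V_2$, every $H$-fact records an edge.

By Lemma 2.2(c), $v_0$ is joined to $\mathrm{key}(F)$ inside $V_1$. By the same lemma, $v_1$ is joined through $v_\ell$ to $\mathrm{key}(G)$ inside $V_2$. Thus an embedding that uses $(u,\lambda)$ and $(u',\lambda')$ uses an $H$-fact recording the edge $uu'$. Conversely, for every edge, the facts chosen at its ends extend to an embedding $\theta_\omega$.

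Annotate $(u,\lambda)$ with $\lambda$, $(u',\lambda')$ with $\lambda'$, each $H$-fact with the label of its edge, and all other facts with $1$. Then $t_1t_2t_3\le q(r)$ exactly when the choice made by $r$ has a rainbow edge. ∎

### 5.2 Decomposing the repairs of a nested query

Let $\mathrm{Val}(q,D)=\{q(r): r\text{ is a repair of }D\}$. For subsets of $K$, write $\mathcal A\approx\mathcal B$ if they have the same upward closure. Equivalent sets have the same lower bounds. Unions, elementwise sums, and elementwise products respect $\approx$. In this subsection and the next, facts may also carry the annotation $0$; they still belong to their blocks.

The first lemma uses the exchange of key-equal facts familiar from [9, 10].

**Lemma 5.4.**

(a) *Deleting all blocks of inactive atoms that have two or more facts preserves $\mathrm{Val}(q,D)$ up to $\approx$.*

(b) *Partition the embeddings in $D$ into classes, so that two embeddings that agree on $F^+$ for some active $F$ lie in the same class. Let $\mathrm{Val}_C$ be the set of total weights that class $C$ takes in the repairs. Then $\mathrm{Val}(q,D)\approx\sum_C\mathrm{Val}_C$.*

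*Proof.* Let $\theta$ be an embedding in a repair $r$, and replace $\theta(F)$ by another fact of its block. By Lemma 2.2(a), every new embedding agrees with $\theta$ on $F^+$. If $F$ is inactive, it follows that there is no new embedding.

(a) Restricting a repair to the smaller database creates no embeddings. Conversely, extend a repair of the smaller database arbitrarily. While some embedding uses a deleted block, exchange its fact in that block. Each step destroys an embedding and creates none. At the end, only the embeddings of the original repair remain.

(b) Clearly $\mathrm{Val}(q,D)\subseteq\sum_C\mathrm{Val}_C$. Conversely, fix a repair $s_C$ for each class. Start from any repair $r$ and treat the classes in turn. While $r$ has an embedding of class $C$ with a fact outside $s_C$, replace that fact by the one that $s_C$ has in its block. This increases $|r\cap s_C|$ and creates embeddings only in class $C$. At the end, for every $C$, all class-$C$ embeddings in $r$ are in $s_C$. ∎

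Suppose $q$ has an active atom. Let $Z$ be the intersection of the sets $F^*$ over all active $F$. This set is closed. Call an active atom $F$ *top* if $F^*=Z$. A query is *connected* if its atoms cannot be split into two nonempty groups that share no variable.

**Lemma 5.5.** *Let $q$ be nested.*

(a) *The connected components of $q$ are nested. So is any query obtained by substituting constants for a set $V\subseteq Z$ and deleting some atoms that have no variables left. Both operations preserve acyclicity of the attack graph.*

(b) *$Z\subseteq G^+$ for every active atom $G$ that is not top.*

(c) *If $q$ is connected and has an active atom, then $Z\neq\emptyset$.*

*Proof.* (a) Passing to a component changes neither activity, nor attacks, nor inclusions between the closures of its atoms.

After a substitution, the new set $G^+$ contains the old one minus $V$, and every new path is an old path avoiding $V$. So no new active atoms or attacks arise. For an active atom $G$, the new closure is $G^*\setminus V$, where $V\subseteq G^*$. Inclusions between these closures are therefore unchanged, and (N1) and (N2) persist.

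(b) Some active $F$ has $G^*\not\subseteq F^*$. By (N1), $G$ does not attack $F$. Apply Lemma 2.2(e).

(c) If $F$ is top, then $\emptyset\ne\mathrm{var}(F)\subseteq Z$. If no atom is top, the active atoms have at least two different inclusion-minimal closures. Among such pairs of closures, choose $F^*,G^*$ so that $Y=F^*\cap G^*$ is inclusion-minimal. By (N2) and connectedness, $Y\ne\emptyset$.

Suppose $Y\not\subseteq Z$. Then some active $H$ with a minimal closure has $Y\not\subseteq H^*$. By the minimality of $Y$, there are variables
$$u\in(H^*\cap F^*)\setminus Y,\qquad u'\in(H^*\cap G^*)\setminus Y.$$
By Lemma 2.2(c), paths avoiding $Y$ join $u$ to both $F$ and $H$, and $u'$ to both $H$ and $G$. Together they contradict (N2). Hence $Y\subseteq Z$. ∎

Now let $q$ be nested and connected, with an active atom. By Lemma 5.4(a), we may assume that the relations of the inactive atoms are consistent.

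Let $q_Z$ consist of the atoms whose variables lie in $Z$. It contains every atom whose key lies in $Z$, and its active atoms are the top atoms. Let $\mathcal Z$ be the set of restrictions to $Z$ of the embeddings in $D$. For $z\in\mathcal Z$:

- $z$ *occurs* in a repair $r$ if $z(q_Z)\subseteq r$;
- $w(z)$ is the product of the annotations of the facts $z(q_Z)$;
- $q_z$ is the query $q\setminus q_Z$ with $z$ substituted.

Two distinct elements of $\mathcal Z$ are *adjacent* if they agree on the key of some top atom. By Lemma 2.2(a), adjacent elements never occur in the same repair. This is the situation of an extremal instance of the Lovász local lemma [8]. A connected component $C$ of the adjacency graph is *unavoidable* if some element of $C$ occurs in every repair, where the element may depend on the repair.

**Lemma 5.6.** *The unavoidable components can be found in polynomial time, and*
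$$\mathrm{Val}(q,D)\ \approx\sum_{C\text{ unavoidable}}\ \bigcup_{z\in C}w(z)\cdot\mathrm{Val}(q_z,D). \tag{3}$$

*Proof.* Classify each embedding by the component that contains its restriction to $Z$. Embeddings that agree on $F^+$ have equal or adjacent restrictions if $F$ is top. They have equal restrictions if $F$ is any other active atom, by Lemma 5.5(b). So Lemma 5.4(b) applies.

If $C$ is avoidable, then $\mathrm{Val}_C\approx\{0\}$. Let $C$ be unavoidable. In every repair $r$ some $z\in C$ occurs, so class $C$ has total weight at least $w(z)\,q_z(r)$.

Conversely, fix $z\in C$ and a repair $s$ of the relations outside $q_Z$. It suffices to extend $s$ to a repair in which $z$ is the only element of $C$ that occurs. Start with any extension. While some $z'\ne z$ of $C$ occurs, take a neighbour $z''$ of $z'$ that is closer to $z$. For every top $F$, choose the fact $z''(F)$ in its block.

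Now $z''$ occurs, because the other relations of $q_Z$ are consistent. Hence $z'$ no longer occurs. No element other than $z''$ starts to occur, since it would use a newly chosen fact and so be adjacent to $z''$. The sum of the distances from the occurring elements of $C$ to $z$ therefore decreases. When the process stops, only $z$ can occur, and it does because $C$ is unavoidable. This proves (3).

To test a component $C$, add to $q_Z$ a fresh all-key atom $W(Z)$, and interpret it by $C$. Then $C$ is unavoidable exactly when the resulting query is true in all repairs. The active atoms of this query are the top atoms, and they all have closure $Z$. It therefore has no strong cycle, and Theorem 2.1 applies. ∎

### 5.3 The upper bounds

*Proof of Theorem 5.2.* Part 3 is Proposition 5.3. The negative statement in part 2 follows from Theorem 2.1.

**Polynomial time.** We compute a set equivalent to $\mathrm{Val}(q,D)$ by recursion on the query. First apply Lemma 5.4(a). Then there are three cases.

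- If no atom is active, the database is consistent, and we evaluate $q$.
- If $q$ is disconnected, we multiply the sets computed for its components. Their repairs are independent because $q$ is self-join free.
- Otherwise we use (3). By Lemma 5.5, each $q_z$ is nested and has fewer variables.

The recursion has bounded depth, and each call makes polynomially many further calls.

Run this procedure in $\mathbb N[Y]$, where $Y$ has one token for each element of $\Gamma$. Every value that arises is the total weight of a set of embeddings of the current subquery. So it has degree at most $n$ and coefficients at most $|D|^n$. There are polynomially many such values, and the sums of sets in (3) can be accumulated one summand at a time.

Let $h:\mathbb N[Y]\to K$ be the evaluation homomorphism. Among polynomials $e$ of degree at most $n$, the condition $k\le h(e)$ is upward closed. By Dickson's lemma, it depends only on the coefficients of $e$ capped at some fixed $T\ge1$. We test it on each computed value.

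For the last assertion of the theorem, only the weights of embeddings in $D$ can occur as monomials of $\mathrm{mCA}_K(q,D)$. For each such monomial $\mu$, replace all tokens outside $\mu$ by $0$. This leaves at most $n$ tokens and does not change the coefficient of $\mu$ in any repair. Run the procedure, map its results to $K$, and take the least coefficient of $\mu$.

**First-order definability.** Let the attack graph be acyclic. Work in $\mathbb N[Y]$ with coefficients capped at $T$, so that only finitely many values arise. We show by induction that some set equivalent to $\mathrm{Val}(q,D)$ is first-order definable, with the constants of $q$ as parameters. That is, for each possible set, a formula says that this set is the one obtained.

The deletion of Lemma 5.4(a) is first-order. So are evaluation with capped coefficients and the product over components. It remains to treat a connected query with an active atom.

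Suppose first that some variable $y$ lies in $G^+$ for every active $G$. Lemma 5.4(b) gives
$$\mathrm{Val}(q,D)\approx\sum_{c}\mathrm{Val}(q[c/y],D),$$
where $c$ ranges over the active domain. Since $y\in Z$, the induction hypothesis applies by Lemma 5.5(a). The sum of $j$ copies of a set $\mathcal A$ is constant for $j\ge T|\mathcal A|$, because $Te=(T+1)e$ for every value $e$. So the whole sum depends only on how often each set occurs, up to a fixed threshold. This is first-order.

Suppose now that there is no such variable. By Lemma 5.5(b) and (c), there is a top atom. By acyclicity, some top atom $F$ is attacked by no top atom. For every top $G$, including $F$, Lemma 2.2(d) gives
$$\mathrm{key}(F)\subseteq G^*\setminus\mathrm{att}(G)\subseteq G^+.$$
For the other active atoms $G$, we have $\mathrm{key}(F)\subseteq Z\subseteq G^+$. Hence $\mathrm{key}(F)=\emptyset$, and at most one $F$-block is relevant.

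If this block is missing, then $\mathrm{Val}(q,D)=\{0\}$. Otherwise $\mathrm{Val}(q,D)$ is a union with one term for each fact $A$ of the block. If $A=\alpha(F)$ for an assignment $\alpha$ on $\mathrm{var}(F)$, the term is $w(A)\cdot\mathrm{Val}(\alpha(q\setminus\{F\}),D)$. If not, it is $\{0\}$. Since $\emptyset\ne\mathrm{var}(F)\subseteq Z$, the induction hypothesis applies, and the union is first-order. ∎

## 6 From tokens to polynomials

Facts that were themselves produced by queries carry polynomials rather than tokens. The product of two polynomials can encode an arbitrary relation between two facts, and this shrinks the tractable class. Call $q$ *linearly nested* if it is nested and the closures $F^*$ of its active atoms form a chain. Polynomials are given as lists of monomials with coefficients.

**Theorem 6.1.** *If $q$ is linearly nested, then $\mathrm{mCA}_{\mathbb N[X]}(q,D)$ is computable in polynomial time for arbitrary annotations. Otherwise, it is coNP-hard to decide whether an input monomial occurs in it. Hardness holds already with one token, coefficients in $\{0,1\}$, and exponents written in unary.*

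*Proof.* Adding an all-key atom $W$ over existing variables changes no set $F^*$ or $F^+$, and $W$ is inactive.

Suppose $q$ is not linearly nested. Then there are active atoms $F,G$ such that either their closures are incomparable, or $F$ attacks $G$ and $G^*\subsetneq F^*$. Let $W$ contain the variables of $F$ and $G$. In both cases, $F$ and $G$ attack each other in $q\wedge W$, and the attack from $G$ is strong. So $\mathrm{CERTAINTY}(q\wedge W)$ is coNP-hard.

Take an instance of that problem, and view its $W$-facts as assignments $\alpha_1,\dots,\alpha_M$. Drop $W$. Annotate each $F$-fact $A$ and each $G$-fact $A'$ with
$$1+\sum_{i:\,\alpha_i(F)=A}t^{\,i}\qquad\text{and}\qquad 1+\sum_{i:\,\alpha_i(G)=A'}t^{\,M+1-i},$$
respectively. Annotate all other facts with $1$. The weight of an embedding contains $t^{M+1}$ exactly when the embedding extends some $\alpha_i$. Hence $t^{M+1}$ occurs in the consistent answer if and only if $q\wedge W$ holds in every repair.

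Suppose now that $q$ is linearly nested, and let $W$ contain all its variables. If there are none, Lemma 5.4(a) already suffices. We check that $q\wedge W$ is nested. Condition (N2) is vacuous. For (N1), let $F,G$ be active with $G^*\subsetneq F^*$. Then $F$ does not attack $G$ in $q$, so $\mathrm{var}(G)\subseteq G^*\subseteq F^+$ by Lemma 2.2(e). Hence $F$ does not attack $G$ in $q\wedge W$ either.

Only polynomially many monomials $\mu$ occur in the weights of the embeddings in $D$. For each of them, let $W$ list the embeddings, each annotated with the coefficient of $\mu$ in its weight. Annotate all other facts with $1$. The coefficient of $\mu$ in the consistent answer is the least value of $q\wedge W$ over the repairs, computed in $\mathbb N$. The recursion of Section 5.3 finds this value in polynomial time, because over $\mathbb N$ every set can be replaced by its minimum. ∎

## 7 Directions for future research

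Theorem 4.1 fixes the semiring and considers all queries with acyclic attack graphs. Theorem 5.2 fixes the query and considers all semirings. A classification of individual pairs $(K,q)$ remains open, and it must involve further algorithms. For example, take the four-element semiring of Example 4.3 and the query
$$R(x;x')\wedge S(y;y')\wedge T(z;z')\wedge E(x,y,z),$$
where $E$ is all-key. This query is not nested. For $\Gamma=\{\{0\},\{1\}\}$ and $k=\{0\}$, however, finding a repair with $k\not\le q(r)$ amounts to solving linear equations over $\mathbb Z_2$.

A second question concerns the logic of [9], with its minimization operator read as a meet. Unless P = NP, Theorem 4.1 rules out rewritings of $q_{\rm path}$ in any polynomial-time logic over a finite semiring that violates (U). It does not say which of the semirings satisfying (U) admit rewritings of the full value in that logic.
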